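# A Single Sigmoid Neuron Has Universal Error Surfaces, and Training It Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the squared error of one tanh neuron on binary inputs and outputs. The weights that do better than the zero vector can form, up to homeomorphism and a Euclidean factor, any set defined by a system of strict polynomial inequalities over the integers, while the zero vector is itself a nondegenerate local minimum. Deciding whether this local minimum is spurious is complete for the existential theory of the reals, and so is the training problem. Testing whether a given point is a local minimum is complete for the universal theory. Deciding whether a training set has any spurious local minimum is hard for both theories and for the second level of the polynomial hierarchy.

## 1. Introduction

Backpropagation trains a network by gradient descent on its squared error, so its success depends on the shape of the error surface. Even the surface of a single sigmoid neuron can be badly behaved. Brady, Raghavan, and Slawny [6] gave examples with real inputs, and Sontag and Sussmann [16] found a spurious local minimum with binary inputs and outputs. Auer, Herbster, and Warmuth [4] then showed that there can be exponentially many local minima.

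Two remarks in [16] are our starting point. The first is that one would like to recognize the training sets on which such behavior does not occur. The second is that an exponential change of variables makes the error a rational function, so that questions about its local minima can be decided in the theory of real-closed fields. The rational functions obtained in this way are very special, and one might hope for a much simpler method. We show that this hope fails: the existential theory of the reals reduces to these questions in polynomial time.

For one sigmoid neuron, the strongest earlier results known to us are NP-hardness theorems, due to Hush [10] for the absolute error and to Šíma [15] for the squared error. Completeness for the class $\exists\mathbb R$ was proved by Abrahamsen, Kleist, and Miltzow [2] for linear networks, and by Bertschinger et al. [5] for fully connected ReLU networks. Both proofs use several outputs and a hidden layer that grows with the instance. Hankala et al. [9] treat sigmoid networks whose architecture is part of the input. All these reductions encode equations by means of hidden units. For one ReLU neuron, by contrast, training is in NP, since one can guess the active instances and solve a convex quadratic program.

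Our topological result is a universality theorem in the sense of Mnëv [12]. Czarnecki et al. [8] proved an approximate statement of a related kind for sections of the error surfaces of deep networks. For quartic polynomials, testing a local minimum is coNP-hard (Murty and Kabadi [13]), and deciding whether one exists is NP-hard (Ahmadi and Zhang [3]). We borrow from these two papers the idea of reducing from positivity of forms.

The setting is that of [16]. A *binary training set* is a finite sequence of pairs $(a^j,b^j)\in\{1,-1\}^n\times\{1,-1\}$. Repetitions are allowed, and are written out in full. The error function is

$$E(x)=\sum_{j=1}^m\big(\tanh\langle a^j,x\rangle-b^j\big)^2,\qquad x\in\mathbb R^n. \tag{1.1}$$

It is rational in the variables $\xi_i=e^{2x_i}$. A local minimum is *spurious* if $E$ takes a smaller value elsewhere, and *nondegenerate* if its Hessian is positive definite.

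**Remark 1.1.** As noted in [16], multiplying each pair by the first component of its input turns $x_1$ into a threshold. A linear change of weights then passes to the logistic function and data in $\{0,1\}$. Our results therefore hold for these conventions too.

The difficulty is that every instance enters (1.1) with a positive sign, and that we need exact statements rather than approximations. Three devices are used. First, a saturated instance contributes a small positive monomial in $\xi$ when it is classified correctly, and a constant minus a small monomial when it is misclassified. This gives polynomials with arbitrary signs. Second, the same asymmetry lets us prescribe Taylor polynomials exactly at finite points. Third, giving a few instances weights of their own destroys every local minimum outside a chosen polyhedron.

## 2. The results

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the ordered field of reals. The classes $\forall\mathbb R$ and $\exists\forall\mathbb R$ are defined in the same way (cf. [14]). We write $\Sigma_2^p$ for the second level of the polynomial hierarchy.

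**Theorem 1.** *Let $\Omega=\{y:P_1(y)>0,\dots,P_l(y)>0\}$, where the $P_j$ are polynomials with integer coefficients. There is a binary training set for which $0$ is a nondegenerate local minimum and*

$$\{x:E(x)<E(0)\}\ \text{ is homeomorphic to }\ \Omega\times\mathbb R^q$$

*for some $q$. For bounded degrees and coefficients written in unary, the training set can be constructed in polynomial time.*

In particular, the better weights can have the homotopy type of any finite simplicial complex. (Approximate a defining function of a smooth regular neighborhood by a polynomial, inside a large ball.)

**Theorem 2.** *Both of the following problems are $\exists\mathbb R$-complete.*

*(a) Given a binary training set and a rational $\gamma$, decide whether $E(x)\le\gamma$ for some $x$.*

*(b) Given a binary training set for which $0$ is a nondegenerate local minimum, decide whether this minimum is spurious.*

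In case (b), the gradient flow converges to $0$ from all sufficiently small initial weights, and the question is whether it has failed.

**Theorem 3.** *Given a binary training set and positive rationals $\xi_i$, it is $\forall\mathbb R$-complete to decide whether the point $x_i=\frac12\log\xi_i$ is a local minimum of $E$. This holds even if every $\xi_i$ is $1$ or $4/3$.*

**Theorem 4.** *Deciding whether a binary training set has a spurious local minimum is hard for each of $\exists\mathbb R$, $\forall\mathbb R$, and $\Sigma_2^p$. The problem belongs to $\exists\forall\mathbb R$.*

Thus, unless NP = coNP, neither the presence nor the absence of spurious local minima can be characterized by certificates checkable in polynomial time.

These are worst-case statements about exact decisions. We leave open whether the problem of Theorem 4 is $\exists\forall\mathbb R$-complete.

## 3. Proof of Theorem 1

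Put $s(u)=e^u/(1+e^u)$ and $f=s^2$. Then

$$f'=2s^2(1-s),\qquad f''=(2-3s)f', \tag{3.1}$$

so $|f''|\le1$. Every derivative of $f$ is an integer polynomial in $s$. It is therefore bounded, and it is rational wherever $e^u$ is rational.

By a *sum* we mean a function

$$F(x)=\sum_{j=1}^m f(\ell_j(x)),\qquad x\in\mathbb R^n,$$

given by a list of linear forms $\ell_j$ with integer coefficients. Its *size* is $n+m$ plus the largest absolute value of a coefficient. Its derivatives of any fixed order are bounded on $\mathbb R^n$ by a polynomial in its size.

A sum is *binary* if all coefficients are $\pm1$. Since $(\tanh v+1)^2=4f(2v)$, a binary sum gives the error function $E(x)=4F(2x)$ of a binary training set. So it suffices to construct binary sums. In the coordinates of a sum we have $\xi_i=e^{x_i}$. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the maximum norm.

We begin by making an arbitrary sum $F$ binary. Let the integer $K\ge2$ bound its coefficients. Introduce $N=2Kn$ variables $z_{ij}$, where $1\le i\le n$ and $j\in\mathbb Z/2K$. Write

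$$z=\iota x+r,\qquad (\iota x)_{ij}=x_i/2,$$

where the entries of $r$ add up to zero in each block $i$.

For a form $\ell=\sum a_ix_i$ of $F$, let $\ell^{(0)}(z)$ have $K+a_i$ coefficients $1$ and $K-a_i$ coefficients $-1$ in block $i$. Let $\ell^{(j)}$ be obtained by shifting all blocks cyclically by $j$ places. Then $\ell^{(j)}(\iota x)=\ell(x)$ and $\sum_j\ell^{(j)}(r)=0$. Hence the binary sum $\tilde F=\sum_{\ell,j}f(\ell^{(j)})$ satisfies $\tilde F(\iota x)=2KF(x)$, and its derivative in the direction $r$ vanishes at $\iota x$. Using $|f''|\le1$, we get

$$\Big|\tfrac{d}{dt}\tilde F(\iota x+tr)\big|_{t=1}\Big|\le\sum_{\ell,j}\ell^{(j)}(r)^2\le mN^2\|r\|^2. \tag{3.2}$$

Put $\delta_{ij}=z_{ij}-z_{i,j+1}$. Each entry of $r$ is bounded by $\sum|\delta_{ij}(r)|$, so $\|r\|^2\le N^2\sum\delta_{ij}(r)^2$. We can also write $2\delta_{ij}=\rho_{ij}-\rho'_{ij}$, where $\rho_{ij},\rho'_{ij}$ are binary forms vanishing on $\iota\mathbb R^n$. For this, take signs that are balanced in each block, and exchange a $1$ in position $(i,j)$ with a $-1$ in position $(i,j+1)$.

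Let $\mathcal R$ be either the list of the $\delta_{ij}$ or the list of the $\rho_{ij},\rho'_{ij}$. In both cases $\|r\|^2\le N^2\sum_{\rho\in\mathcal R}\rho(r)^2$. Define

$$H=\tilde F+30mN^4\sum_{\rho\in\mathcal R}\big(f(\rho)+f(-\rho)\big). \tag{3.3}$$

Then $H(\iota x)=2KF(x)+c_0$ for an integer $c_0$.

The function $g(u)=f(u)+f(-u)-\frac12=\frac12\tanh^2(u/2)$ satisfies $ug'(u)\ge u^2/6$ for $|u|\le1$, and $g(u)\ge\frac1{10}$ for $|u|\ge1$. Together with (3.2), this gives

$$\tfrac{d}{dt}H(\iota x+tr)\big|_{t=1}\ge\|r\|^2\qquad\text{if }\max_\rho|\rho(r)|\le1, \tag{3.4}$$

$$H(\iota x+r)>2Km+c_0\qquad\text{if }\max_\rho|\rho(r)|\ge1. \tag{3.5}$$

**Lemma 3.1.** *The sum $H$ is constructible in time polynomial in the size of $F$, and is binary for the second choice of $\mathcal R$. For either choice:*

*(a) If $\gamma\le m$ and $\gamma'=2K\gamma+c_0$, then $\{H<\gamma'\}$ is homeomorphic to $\{F<\gamma\}\times\mathbb R^{N-n}$. Moreover, $\{H\le\gamma'\}$ is nonempty exactly when $\{F\le\gamma\}$ is.*

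*(b) The point $\iota x$ is a local minimum of $H$ exactly when $x$ is one of $F$, and the same holds for nondegenerate local minima.*

**Proof.** By (3.4) and (3.5), we always have $H(\iota x+r)\ge H(\iota x)$. At $\iota x$ the Hessian has no mixed terms between $x$ and $r$, and it is positive definite in $r$ by (3.4). This proves everything except the homeomorphism.

If $F(x)<\gamma$ and $\|r\|=1$, then $t\mapsto H(\iota x+tr)$ meets the level $\gamma'$ at exactly one positive value $t=\tau(x,r)$, and has positive derivative there. So $\tau$ is continuous. The required homeomorphism sends $(x,0)$ to $\iota x$ and otherwise is

$$(x,r)\mapsto\iota x+\tau\big(x,r/\|r\|\big)\frac{r}{1+\|r\|}.\qquad∎$$

Now let $P(\xi)=\sum c_\alpha\xi^\alpha$ be an integer form of degree $d\ge2$ in $n\ge2$ variables, and put $k=d+1$. In the rest of this section, polynomial bounds refer to $n$ and $\sum|c_\alpha|$, with $d$ fixed. Set

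$$\varphi(u)=f(\log u)=\frac{u^2}{(1+u)^2},\qquad \psi(u)=f(-\log u)=\frac1{(1+u)^2}.$$

Applying $\varphi$ or $\psi$ to a monomial in $\xi$ gives a term of a sum. We use the combinations

$$W(u)=3\varphi(u)+\psi(u^3)-1=\frac{u^2(1-u)^2(2u^2-2u+3)}{(1+u^3)^2}, \tag{3.6}$$

$$Z(u)=6\varphi(u)+\psi(u)+\psi(u^5)-2.$$

Both vanish at $0$, and both vanish at $1$ together with their first derivatives. Near $0$,

$$2W(v)=6v^2+O(v^3),\qquad 3Z(v^2)=-6v^2+O(v^4). \tag{3.7}$$

We also need

$$C(\xi)=3\sum_{i=1}^n\varphi(\xi_i^{nk})+n\,\psi\big((\xi_1\cdots\xi_n)^{3k}\big)-n.$$

This function vanishes at $\xi=0$, and it vanishes with its gradient at $\mathbf 1=(1,\dots,1)$. At the remaining vertices of the cube $[0,1]^n$, which we call *mixed*, it is at least $3/4$. These three properties are shared by

$$G(\xi)=C(\xi)+\sum_{c_\alpha>0}2c_\alpha W(\xi^\alpha)+\sum_{c_\alpha<0}3|c_\alpha|Z(\xi^{2\alpha}).$$

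Write $G(\xi)=6P(\xi^2)+R(\xi)$, where $\xi^2=(\xi_1^2,\dots,\xi_n^2)$, and let $D=\sum\xi_i\,\partial/\partial\xi_i$. There is a polynomially bounded integer $\Lambda\ge1$ such that, on the positive orthant,

$$|R|,\ |DR|\le\Lambda|\xi|^{2k},\qquad |G|\le\Lambda\min(1,|x|^2), \tag{3.8}$$

and such that $G$ is $\Lambda$-Lipschitz on $[0,1+1/\Lambda]^n$ (cf. Appendix A).

Let $w(t)=W(t^k)$. By (3.6), its only zeros on $[0,\infty)$ are $0$ and $1$, and it tends to $2$ at infinity. Also $w(t)\sim3t^{2k}$ as $t\to0$, and $w(e^u)\sim\frac34k^2u^2$ as $u\to0$. We can therefore choose $\varepsilon\le1/(2\Lambda)$, with $1/\varepsilon$ polynomially bounded, and $\kappa>0$ depending only on $d$, so that

- $tw'(t)-2d\,w(t)\ge t^{2k}$ for $0\le t\le\varepsilon$;
- $w(e^u)\ge u^2$ for $|e^u-1|\le\varepsilon$;
- $w(t)\ge\kappa\varepsilon^{2k}$ when $t\ge\varepsilon$ and $|t-1|\ge\varepsilon$.

Take a polynomially bounded integer $M$ larger than both $(2d+1)\Lambda$ and $\Lambda/(\kappa\varepsilon^{2k})$, and put

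$$\Phi=G+M\sum_{i=1}^nw(\xi_i).$$

Then $\Phi=F-F(0)$ for a sum $F(x)$ of polynomial size.

**Lemma 3.2.** *The point $x=0$ is a nondegenerate local minimum of $F$, and $\{F<F(0)\}$ is homeomorphic to the cone $\{\xi\in(0,\infty)^n:P(\xi)<0\}$.*

**Proof.** If some $\xi_i$ is at distance at least $\varepsilon$ from both $0$ and $1$, then $\Phi\ge M\kappa\varepsilon^{2k}-\Lambda>0$. Within $\varepsilon$ of a mixed vertex, $\Phi\ge G\ge1/4$. Within $\varepsilon$ of $\mathbf 1$, we have $\Phi\ge(M-\Lambda)|x|^2$. This proves the first assertion, and shows that $\Phi$ can be negative only where $|\xi|<\varepsilon$.

For $0<|\xi|\le\varepsilon$, Euler's identity gives

$$(D-2d)\Phi\ge\big(M-(2d+1)\Lambda\big)|\xi|^{2k}>0.$$

Fix a positive vector $\omega$ with $|\omega|=1$. Then $t^{-2d}\Phi(t\omega)$ has positive derivative on $(0,\varepsilon]$. It tends to $6P(\omega^2)$ as $t\to0$, and it is positive at $t=\varepsilon$. Hence

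$$\{\Phi<0\}=\{t\omega:\ |\omega|=1,\ P(\omega^2)<0,\ 0<t<t_0(\omega)\},$$

where $t_0$ is positive, and is continuous by the implicit function theorem. Rescaling each ray and squaring the coordinates gives the homeomorphism. ∎

To finish the proof of Theorem 1, consider, for positive vectors $y',y'',t$, the polynomial

$$p(y',y'',t)=\sum_{j=1}^l\big(t_jP_j(y'-y'')-1\big)^2-1.$$

The quantities $y'-y''$, $\min(y_i',y_i'')$, and $t_jP_j(y'-y'')-1$ identify $\{p<0\}$ with the product of $\Omega$, an open orthant, and an open ball. Let $P$ be a homogenization of $p$ of degree at least $2$. Its negative cone in the positive orthant is homeomorphic to $\{p<0\}\times\mathbb R$. Now apply Lemma 3.2, and then Lemma 3.1 with $\gamma=F(0)$. ∎

## 4. Proof of Theorem 2

Both problems belong to $\exists\mathbb R$, because $E$ is given by a rational expression of polynomial length in the positive variables $\xi_i$.

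For hardness we use two published results.

1. It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y_i=1$, $y_i+y_j=y_l$, and $y_iy_j=1$ has a solution with all variables in $[\frac12,2]$ (Abrahamsen, Adamaszek, and Miltzow [1]).
2. If an integer polynomial in $\nu$ variables, of degree $d$ and with coefficients of bit length at most $\tau$, is positive on the standard simplex, then its minimum there is at least $2^{-(\tau+1)d^{\nu+1}}d^{-(\nu+1)d^{\nu+1}}$ (Jeronimo and Perrucci [11]).

Given a system as in the first result, add for each $y_i$ a variable $y_i'$ and the equation

$$(2y_i-1)(2-y_i)-2(y_i'-1)^2=0. \tag{4.1}$$

Write the enlarged system as $q_j=0$, and put $q=\sum q_j^2$. Then $q$ has a real zero exactly when the given system is solvable in $[\frac12,2]$. Since $(2y-1)(2-y)\le9/8$, the inequality $q<1/9$ forces all variables into $(0,3)$.

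Apply the second result after scaling the variables by three times their number. It gives a polynomially bounded integer $L\ge1$ such that, if $q$ has no zero, then $q\ge2^{-2^L}$ whenever all variables lie in $[0,3]$.

We turn this gap into one strict inequality by repeated squaring, a known device (cf. [14, Proposition 2.6]). Let

$$p=t_L^2\,q+(t_0-4)^2+\sum_{i=1}^L(t_i-t_{i-1}^2)^2-1.$$

A zero of $q$ gives a point where $p=-1$. Conversely, suppose that $p\le0$ at a real point. Then $t_0\ge3$, and inductively $t_i-1\ge t_{i-1}^2-2\ge(t_{i-1}-1)^2$. Thus $t_L>2^{2^L}$ and $q<\min(1/9,2^{-2^L})$. So all coordinates of the point are positive, and $q$ has a zero. Finally, the part of $p$ of degree six is a sum of squares. Homogenizing $p$, we obtain:

**Lemma 4.1.** *It is $\exists\mathbb R$-hard to decide whether a sextic form $P$, with integer coefficients in unary, takes a negative value on the positive orthant. This holds even for forms that are nonnegative on the boundary of the orthant.*

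Part (b) now follows from Lemmas 3.2 and 3.1.

For part (a), take such a $P$, keep $G$, $k$, and $\Lambda$ from Section 3, and put

$$\Phi_1=G+14\Lambda\sum_{i=1}^n\varphi(\xi_i^k). \tag{4.2}$$

**Lemma 4.2.** *If $P\ge0$ on the orthant, then $\Phi_1>0$ for all $x\in\mathbb R^n$, and $\Phi_1$ has no critical point with all $kx_i\le\log2$. Otherwise $\Phi_1$ has a local minimum, of negative value, with all $x_i<0$.*

**Proof.** For $0\le u\le2$ we have $\varphi(u)\ge u^2/9$ and $u\varphi'(u)\ge2u^2/27$. So (3.8) gives

$$\Phi_1>6P(\xi^2),\qquad D\Phi_1>12d\,P(\xi^2)\qquad\text{for }0<|\xi|^k\le2.$$

For $|\xi|\ge1$ we have $\Phi_1\ge14\Lambda/4-\Lambda>0$. This proves the first assertion. It also shows that, in either case, $\Phi_1\ge0$ on the boundary of the cube $[0,1]^n$.

If $P(\omega^2)<0$, then $\Phi_1(t\omega)=6t^{2d}P(\omega^2)+O(t^{2k})$ is negative for small $t>0$. The minimum of $\Phi_1$ over the cube is then negative and is attained in the interior. ∎

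We have $\Phi_1=F_1-\gamma$, where $F_1$ is a sum of polynomial size and $\gamma$ is the number of its $\psi$-terms. Thus $\{F_1\le\gamma\}$ is nonempty exactly when $P$ takes a negative value on the orthant. Lemma 3.1(a) completes the proof. ∎

## 5. Proof of Theorem 3

A point $\xi^*$ fails to be a local minimum exactly when it lies in the closure of $\{\xi:E(\xi)<E(\xi^*)\}$, with $E$ regarded as a function of $\xi$. Bürgisser and Cucker [7, Section 9] proved that deciding whether a rational point lies in the closure of a semialgebraic set, given by an algebraic circuit over the integers, is in $\exists\mathbb R$. So our problem is in $\forall\mathbb R$.

For hardness we prescribe Taylor polynomials. By the *jet* of a function at a point we mean its Taylor polynomial of degree six there, without the constant term.

**Lemma 5.1.** *Consider one nonzero point $x^1$, or two linearly independent points $x^1,x^2$, whose coordinates have rational exponentials. The tuples of jets of the functions $f\circ\ell$ at these points, for $\ell$ an integer form, positively span the space of all tuples of jets. Consequently, every rational tuple has a positive integer multiple that is the tuple of jets of a sum.*

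**Proof.** Otherwise some nonzero linear functional on jets is nonnegative on every $f\circ\ell$. It has the form

$$\mathcal L(F)=\sum_i\big(\pi_i(\partial)F\big)(x^i),$$

where the $\pi_i$ are polynomials without constant term. We may assume $\pi_1\ne0$.

Choose an integer form $\ell=\langle a,\cdot\rangle$ with $\pi_1(a)\ne0$ and $\ell(x^1)<0$. If there are two points, require also $\ell(x^2)<\ell(x^1)$. This is possible because the inequalities define a nonempty open cone. Let $\beta t^\mu$ be the leading term of $\pi_1(ta)$.

For $u<0$ we have the convergent expansions

$$f(u)=e^{2u}-2e^{3u}+3e^{4u}-\cdots,\qquad f(-u)=1-2e^u+3e^{2u}-\cdots,$$

which may be differentiated term by term. Also $\mathcal L(e^{t\ell})=\sum_i\pi_i(ta)e^{t\ell(x^i)}$. As the integer $t$ tends to infinity, we therefore get

$$\mathcal L\big(f(t\ell)\big)\sim\beta(2t)^\mu e^{2t\ell(x^1)},\qquad \mathcal L\big(f(-t\ell)\big)\sim-2\beta t^\mu e^{t\ell(x^1)}.$$

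These have opposite signs, a contradiction.

The generating tuples are rational. By Carathéodory's theorem, a rational tuple is a nonnegative combination of linearly independent generators, and the coefficients are then rational. Clear their denominators. ∎

We use this lemma for only finitely many tuples, independent of the instance being reduced. The resulting sums have constant size.

Homogenize the polynomials $q_j$ of Section 4 to quadratic forms, and let $Q(h)$, $h\in\mathbb R^n$, be the sum of their squares. When the homogenizing variable vanishes, the equations (4.1) force all other variables to vanish. Hence $Q$ is positive definite exactly when the given system has no solution. Deciding this is $\forall\mathbb R$-hard.

Let $c=\log(16/9)$, and introduce one more variable $z$. Lemma 5.1 provides fixed sums whose jets at $z=c$, $h=0$ are $\pm\nu h_1h_2h_3h_4$ and $-\nu h_1^6$, with a common positive integer $\nu$. We may substitute arbitrary $h$-variables into them, with repetitions. Adding copies, we obtain a sum $\Gamma(z,h)$ of polynomial size with jet

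$$\nu\Big(Q(h)-\sum_jh_j^6\Big)$$

at $(c,0)$. As in [16], a weighted pair of opposite instances places a minimum at a prescribed point. We use

$$V_0(z)=9f(z)+16f(-z)=25\big(s(z)-\tfrac{16}{25}\big)^2+\text{const},$$

whose only critical point is a nondegenerate minimum at $c$. Then $F=V_0+\Gamma$ satisfies

$$F-F(c,0)=V_0(z)-V_0(c)+\nu Q(h)-\nu\sum_jh_j^6+O\big(\|(z-c,h)\|^7\big). \tag{5.1}$$

If $Q$ is positive definite, then $(c,0)$ is a local minimum. If $Q(h)=0$ for some $h\ne0$, then $F(c,th)<F(c,0)$ for small $t\ne0$.

Lemma 3.1(b) transfers this to a binary sum. The coordinates of $\iota(c,0)$ are $\log(4/3)$ and $0$, as required. ∎

## 6. Proof of Theorem 4

A spurious local minimum exists if there are a point, a better point, and a radius, such that no point within that radius of the first is better than it. In the variables $\xi$ this is an $\exists\forall$ sentence of polynomial length.

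For hardness we must control all local minima, including those far away, where most instances are saturated. Consider

$$S(\lambda,\eta)=\sum_{j=1}^6f(\lambda+\eta_j),\qquad \eta_6=-\eta_1-\cdots-\eta_5.$$

**Lemma 6.1.** *If $\eta$ is a local minimum of $S(\lambda,\cdot)$, then $\eta=0$ and $\lambda\le\log2$. If $\lambda_0<\log2$, then $S(\lambda,\eta)\ge6f(\lambda)$ near $(\lambda_0,0)$. Finally, $\inf_\eta S(0,\eta)<S(0,0)$.*

**Proof.** By (3.1), $f''$ is positive below $\log2$ and negative above it. The second assertion follows by convexity. For the third, $\eta=(5t,-t,\dots,-t)$ gives the limit $1$ as $t\to\infty$, whereas $S(0,0)=3/2$.

At a local minimum, the six arguments have the same value of $f'$. At most one of them exceeds $\log2$, since moving two such arguments in opposite directions gives a negative second derivative. If none does, all six are equal, as claimed.

Otherwise one argument is $u'>\log2$, and the other five equal some $u<\log2$. Put $p=2-3s(u)\in(0,2)$ and $q=3s(u')-2\in(0,1)$. The equation $f'(u)=f'(u')$ becomes

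$$p^2(3-p)=q^2(3+q),$$

which implies $p<2q$. Move $u'$ with speed $5$ and the other arguments with speed $-1$. The second derivative is $f'(u)(5p-25q)<0$, a contradiction. ∎

To *split* six equal terms $f(\lambda(x))$ of a sum means to replace them by $S(\lambda(x),\eta)$, with five new variables. Suppose that several disjoint groups of terms are split. By Lemma 6.1, every local minimum of the new sum has all $\eta=0$, and gives a local minimum of the old sum at which every split form is at most $\log2$. Conversely, an old local minimum survives if every split form is less than $\log2$ there.

**Lemma 6.2.** *Let $F$ be a sum, and let $\mathcal A$ be a set of forms, each occurring at least six times in $F$. One can construct in polynomial time a binary sum $B$ with the following properties.*

*(a) If $F$ has a local minimum with $\lambda<\log2$ for all $\lambda\in\mathcal A$, then $B$ has a spurious local minimum.*

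*(b) If $F$ has no local minimum with $\lambda\le\log2$ for all $\lambda\in\mathcal A$, then $B$ has no local minimum.*

**Proof.** Split one group for each $\lambda\in\mathcal A$, obtaining $F^*$. Form the sum $H$ of (3.3) from $F^*$, with $\mathcal R$ the list of the $\delta_{ij}$. Then split all the terms $f(\pm\delta_{ij})$, in groups of six, obtaining $H^*$.

A local minimum of $H^*$ gives one of $H$ with all $|\delta_{ij}|\le\log2<1$. By (3.4) it has $r=0$, so it gives a local minimum of $F^*$. Conversely, a local minimum of $F^*$ gives one of $H$ with all $\delta_{ij}=0$, and hence one of $H^*$. This minimum is spurious, by the last assertion of Lemma 6.1. So $H^*$ has properties (a) and (b).

It remains to make $H^*$ binary. Let $Y$ be the column space of its coefficient matrix. We show that $Y$ is spanned by vectors with entries $\pm1$.

The column of a variable $z_{ij}$ has entries $\pm1$ in the rows of $\tilde F$. On each group of six rows it is constant, with value $0$ or $\pm1$. The columns of the new variables $\eta$ span, for each group, the vectors supported on that group with sum zero. We may therefore replace each zero group in a $z$-column by three entries $1$ and three entries $-1$, and remain in $Y$.

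Since $N\ge4$, every group is zero in some $z$-column. Varying the pattern on that group alone gives vectors whose differences span its zero-sum vectors. Thus polynomially many explicit $\pm1$ vectors span $Y$. Use a basis chosen among them as the columns of $B$.

Both $B$ and $H^*$ are the function $\sum_jf(u_j)$ on $Y$, composed with a linear surjection. Linear surjections are open, so $B$ inherits (a) and (b). ∎

Apply Lemma 6.2 to the sum (4.2), with $\mathcal A=\{kx_1,\dots,kx_n\}$. Lemmas 4.1 and 4.2 then give $\exists\mathbb R$-hardness.

The other two hardness statements come from the following problem.

> $(*)$ We are given quartic forms $Q_0,\dots,Q_l$ on $\mathbb R^n$, with integer coefficients in unary, such that $Q^\sigma=Q_0+\sum_i\sigma_iQ_i$ is nonnegative for each $\sigma\in\{0,1\}^l$. Is some $Q^\sigma$ positive definite?

By Section 5, the case $l=0$ is $\forall\mathbb R$-hard. To see that $(*)$ is $\Sigma_2^p$-hard, take a NAND circuit with inputs $\sigma,\tau$, and ask whether some $\sigma$ makes its output $0$ for all $\tau$. Introduce a variable $h_0$ and a variable $h_v$ for each wire $v$. Add the squares of the following quadratic forms:

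- $h_v(h_v-h_0)$ for each wire $v$;
- $h_0h_v+h_{v'}h_{v''}-h_0^2$ for each gate $v=\mathrm{NAND}(v',v'')$;
- $h_0(h_v-h_0)$ for the output wire;
- $h_0(h_v-\sigma_ih_0)$ for the wire carrying $\sigma_i$.

After $\sigma_i^2$ is replaced by $\sigma_i$, the result is affine in $\sigma$. A nontrivial zero must have $h_0\ne0$. So one exists exactly when some $\tau$ gives output $1$.

To represent the bits $\sigma_i$ we need a double well with exactly known minima. The following lemma is proved in Appendix B.

**Lemma 6.3.** *There are a sum $U$ in one variable and a positive integer $L_0$ such that $U$ has exactly three critical points on $I=[c-1/L_0,\,c+1/L_0]$, and $U''\ne0$ at all three. Two are local minima $y^0,y^1$, which have rational exponentials and lie within $1/(2L_0)$ of $c$. The third is a local maximum.*

Given an instance of $(*)$, take variables $z$, $y_1,\dots,y_l$, and $h\in\mathbb R^n$. The *marked points* are

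$$x^\sigma=(c,\ y^{\sigma_1},\dots,y^{\sigma_l},\ 0).$$

The points $(c,y^0,0)$ and $(c,y^1,0)$ are linearly independent. So Lemma 5.1 also gives fixed sums in $(z,y,h_1,\dots,h_4)$ with jet $0$ at the first point and jet $\pm\nu h_1h_2h_3h_4$ at the second. We enlarge $\nu$ to a common multiple if necessary. Using these sums with $y=y_i$ for the monomials of $Q_i$, and those of Section 5 for the remaining terms, we obtain a sum $\Gamma$ of polynomial size whose jet at every $x^\sigma$ is

$$\nu\Big(Q^\sigma(h)-\sum_jh_j^6\Big).$$

For a positive integer $L$ to be chosen, let

$$\mathcal A=\{\pm z,\ \pm L_0(y_i-z),\ \pm Lh_j\}.$$

All these forms are less than $\log2$ at the marked points.

There is a sum $T$, of size polynomial in $n,l,L$, which contains each form of $\mathcal A$ at least six times and has jet zero at every marked point. Indeed, Lemma 5.1 cancels the jets of a fixed multiple of $f(z)+f(-z)$ by a fixed sum. It does the same for $f(L_0(y-z))+f(-L_0(y-z))$ at both relevant points. The jet of $f(Lh_j)+f(-Lh_j)$ is a fixed rational combination of $(Lh_j)^2,(Lh_j)^4,(Lh_j)^6$. So a fixed multiple of it is cancelled by $O(L^6)$ copies of fixed sums in $(z,h_j)$.

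Now put

$$V=V_0(z)+\sum_iU(y_i),\qquad F=MV+A\Gamma+T.$$

We choose the positive integers $L,A,M$ in this order, each polynomially bounded.

For a given $\sigma$, let $v$ be the displacement of $(z,y)$ from its value at $x^\sigma$. Then

$$F-F(x^\sigma)=M\big(V-V(x^\sigma)\big)+A\nu\Big(Q^\sigma(h)-\sum_jh_j^6\Big)+R(v,h), \tag{6.1}$$

where $R$ vanishes to order seven at $0$ and has the same seventh derivatives as $A\Gamma+T$.

Choose a polynomially bounded integer $\Lambda$ such that $\Lambda-1$ bounds the norm of the seventh derivative of $\Gamma$. Set $L=20\Lambda n^3$. Then choose $A\ge1$ to bound the norm of the seventh derivative of $T$. Taylor's theorem gives

$$\|\nabla^iR(v,h)\|\le A\Lambda\|(v,h)\|^{7-i},\qquad i=0,1,2. \tag{6.2}$$

Exactly as in (5.1), the point $x^\sigma$ is a local minimum if and only if $Q^\sigma$ is positive definite.

**Lemma 6.4.** *For a suitable polynomially bounded $M$, every local minimum of $F$ at which all $\lambda\in\mathcal A$ are at most $\log2$ is a marked point.*

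**Proof.** The first two derivatives of $A\Gamma+T$ have a polynomial bound $\Lambda'$ that does not depend on $M$. Constants implied by $O(\cdot)$ below depend only on $V_0$, $U$, and $I$.

At such a local minimum, $|z|\le\log2$ and $|V_0'(z)|\le\Lambda'/M$. Hence $|z-c|=O(\Lambda'/M)$. Since $|y_i-z|\le(\log2)/L_0$, we have $y_i\in I$ once $M/\Lambda'$ exceeds a constant. Moreover,

$$|U'(y_i)|\le\Lambda'/M,\qquad U''(y_i)\ge-\Lambda'/M.$$

For large $M/\Lambda'$, Lemma 6.3 then places $y_i$ within $O(\Lambda'/M)$ of $y^0$ or $y^1$. This determines $\sigma$. A polynomially large $M$ ensures that $\|v\|\le\frac12$ and $\|\nabla V\|\ge\kappa'\|v\|$, where $\kappa'>0$ is a constant. Also $\|h\|\le\sqrt n/L\le\frac12$.

The gradient in $v$ vanishes, so (6.2) gives

$$M\kappa'\|v\|\le A\Lambda\|(v,h)\|^6\le A\Lambda(\|v\|+\|h\|).$$

Requiring $M\kappa'\ge2A\Lambda$, we conclude that $\|v\|\le\|h\|$.

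Suppose that $h\ne0$. Let $\chi(t)$ be the value of $F$ when $h$ is replaced by $th$. Then $\chi'(1)=0$ and $\chi''(1)\ge0$. The quartic term of (6.1) contributes nothing to $\chi''(1)-3\chi'(1)$. Using (6.2), $\|(v,h)\|\le2\|h\|$, and $\sum h_j^6\ge\|h\|^6/n^2$, we get

$$\chi''(1)-3\chi'(1)\le A\|h\|^6\Big(-\frac{12\nu}{n^2}+224\Lambda\|h\|\Big).$$

The right side is negative, because $\|h\|\le1/(20\Lambda n^2)$. This is a contradiction. So $h=0$, and then $v=0$. ∎

Apply Lemma 6.2 to $F$ and $\mathcal A$. The resulting binary sum has a spurious local minimum exactly when the answer to $(*)$ is yes. Theorem 4 follows. ∎

## Appendix A. Derivation of the bounds (3.8)

The function $R$ is a total of polynomially many terms $\chi(v)$, where $v$ is a monomial in $\xi$ of polynomially bounded degree. For each of them, $D\chi(v)=(\deg v)\,v\chi'(v)$. There are two kinds of terms.

In the first kind, $\chi(v)$ is $2W(v)-6v^2$ or $3Z(v^2)+6v^2$, and $v\le|\xi|^d$. By (3.7) and the boundedness of $f$ and $f'$, both $|\chi|$ and $|v\chi'|$ are $O(\min(v^2,v^3))$. This is $O(|\xi|^{2k})$, since $2d\le2k\le3d$.

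In the second kind, $\chi$ is $\varphi$ or $\psi-1$, and $\deg v\ge nk\ge2k$. Here $|\chi|$ and $|v\chi'|$ are $O(\min(1,v))$, which is again $O(|\xi|^{2k})$.

Next, $G$ differs by a constant from a sum of polynomial size, and it vanishes with its gradient at $x=0$. So $G$ and its second derivatives in $x$ are polynomially bounded. This gives the last bound in (3.8).

Finally, let $\Delta$ be the largest degree of a monomial to which $\varphi$ or $\psi$ is applied in $G$. On $[0,1+1/\Delta]^n$ each such monomial is $3\Delta$-Lipschitz for the maximum norm. The derivatives $\varphi'$ and $\psi'$ are bounded on $[0,\infty)$. The Lipschitz bound for $G$ follows on taking $\Lambda\ge\Delta$ polynomially large. ∎

## Appendix B. Proof of Lemma 6.3

By Lemma 5.1, there are finitely many integers $a_j$ such that the jets of the $f(a_jy)$ at $c$ positively span all jets. The negative of their total is a nonnegative combination of them, so zero is a strictly positive combination. Hence every jet is a strictly positive combination.

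Write $U_\alpha=\sum\alpha_jf(a_jy)$, and choose a positive vector $\alpha^*$ for which the jet is $(y-c)^4$. Choose $L_0$ so that $U_{\alpha^*}^{(4)}>0$ on $I$.

Take three points $y^0<\bar y<y^1$ near $c$ with rational exponentials. Consider the linear map sending $\alpha$ to the divided differences of $U_\alpha'$ of orders $0,1,2$ at these points. As the points approach $c$, this map tends to

$$\alpha\mapsto\big(U_\alpha'(c),\,U_\alpha''(c),\,\tfrac12U_\alpha'''(c)\big),$$

which is surjective and annihilates $\alpha^*$. So, for points close enough to $c$, its kernel contains a vector as close to $\alpha^*$ as we wish.

That kernel is defined by the vanishing of $U_\alpha'$ at the three points, and these are rational equations. We can therefore choose in it a positive rational $\alpha$ with $U_\alpha^{(4)}>0$ on $I$. Clearing denominators gives a sum $U$. By the remainder formula for interpolation, each $y\in I$ satisfies

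$$U'(y)=\tfrac16U^{(4)}(\zeta)\,(y-y^0)(y-\bar y)(y-y^1)$$

for some $\zeta\in I$. Since $U^{(4)}$ is bounded below on $I$ by a positive constant, the lemma follows. ∎
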